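# A short proof of a corrected mean-square security criterion for switched systems under deception and DoS attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zuo, Tan, Wang and Zhang (2024) stated a dwell-time criterion for the mean-square practical stability of switched linear systems under independent Bernoulli deception and denial-of-service (DoS) attacks. We give a short proof of a corrected version. Multiplying the Lyapunov function by one constant while the controller holds the wrong mode reduces the problem to a scalar recursion. After one sign in the matrix inequalities is corrected, this proves practical stability for the whole range of dwell times originally claimed, and with a smaller threshold. It also gives an explicit security level and asymptotic bound, which are at least as good as the original ones under a stated scalar condition. Two counterexamples show that corrections are unavoidable. With the printed sign, stability can fail. With either sign, the original security level and asymptotic bound can be exceeded.

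*Key words:* Switched systems; DoS attack; Deception attack; Dwell time.

## 1 Introduction

A networked controller for a switched plant needs both the state and the active mode. A deception attack falsifies the state, and a DoS attack blocks both signals. When the plant switches during a DoS attack, the controller keeps an outdated gain for a random time. This asynchronous stage is the main difficulty in the stability analysis.

Several parts of the problem have been studied separately. Stability and input-to-state estimates under slow switching were obtained by Hespanha and Morse (1999) and Vu et al. (2007). Asynchronous switching with bounded delays was treated by Zhang and Gao (2010), and by Vu and Morgansen (2010), who merge the plant and controller modes into one signal. Cetinkaya and Hayakawa (2015) considered almost sure stabilization when a Markovian mode reaches the controller at random times. Lyapunov functions indexed by a random mode are standard for Markov jump systems (Costa et al., 2005), including those with an additional deterministic switching signal (Colaneri, 2009; Bolzern et al., 2016).

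The closest work is Zhao et al. (2024), which extends the security analysis of Ding et al. (2016) to switched plants. Its main result, Theorem 1, asserts practical stability, a security level and an asymptotic bound under four matrix inequalities and a dwell-time condition. Its proof, the only one we know, sums over all possible lengths of the asynchronous stage. It then splits every switching interval in two, and uses a further argument for the security level. We ask whether a single one-step inequality can do this work instead.

The contributions are as follows.

1. With one sign corrected in the hypotheses, we prove practical stability, a security level and an asymptotic bound from one recursion (Theorem 1). All dwell times admitted by Zhao et al. are covered.
2. We recover their security level and asymptotic bound under an explicit scalar condition. Without that condition, their bounds hold after multiplication by an explicit factor (Corollary 1).
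3. We show that their theorem is false as printed, both in the sign (Example 2) and, independently, in the constants (Example 3). For this reason we prove a corrected statement and not the literal one.

The method combines the mode-indexed Lyapunov functions and the dwell-time summation cited above. The simplification comes from the choice of weight, which allows the given matrix inequalities to be used directly. No result of the cited papers is needed in the proofs. Our comparisons refer to the arXiv version of Zhao et al. (2024). Its gain synthesis and mixed-switching strategy are not considered.

Section 2 describes the model, Section 3 states the results, Section 4 gives the examples, and Section 5 concludes. The proof of Theorem 1 is in Appendix A.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $(x,y)$ is the column obtained by stacking $x$ and $y$, and $t_+=\max\{t,0\}$. The symbols $\succ$ and $\preceq$ compare symmetric matrices as quadratic forms, and $*$ denotes a block determined by symmetry.

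## 2 Problem formulation

The closed-loop system is

$$
x(k+1)=A_{\sigma(k)}x(k)+B_{\sigma(k)}K_{\bar\sigma(k)}\bar x(k),\qquad k\ge0. \tag{1}
$$

Here $\sigma$ is a given deterministic signal with values in a finite set $\mathcal M$, and $\bar x(k)$, $\bar\sigma(k)$ are the state and mode held by the controller. Two binary variables $\alpha(k)$, $\beta(k)$ determine what the controller receives.

**No attack:** If $\alpha(k)=\beta(k)=0$, then $\bar x(k)=x(k)$ and $\bar\sigma(k)=\sigma(k)$.

**DoS attack:** If $\beta(k)=1$, then $\bar x(k)=\bar x(k-1)$ and $\bar\sigma(k)=\bar\sigma(k-1)$.

**Deception attack:** If $\alpha(k)=1$ and $\beta(k)=0$, then $\bar x(k)=x_a(k)$ and $\bar\sigma(k)=\sigma(k)$, where

$$
\|x_a(k)\|^2\le\bar\gamma^2. \tag{2}
$$

Let $\mathcal F_k$ be generated by $x_a(0),\dots,x_a(k)$ and the attack variables before time $k$. Conditionally on $\mathcal F_k$, the variables $\alpha(k)$ and $\beta(k)$ are independent, with constant means $\bar\alpha,\bar\beta\in[0,1]$. The three cases therefore have probabilities

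$$
\pi_1=(1-\bar\alpha)(1-\bar\beta),\qquad \pi_2=\bar\beta,\qquad \pi_3=\bar\alpha(1-\bar\beta).
$$

The initial state is deterministic, $\bar\sigma(-1)=\sigma(0)$, and $\bar x(-1)$ is either $0$ or $x(0)$.

**Remark 1.** Zhao et al. print (2) without the square on the norm, but their proof uses (2). They leave the initial controller memory unspecified. Our choice of $\bar x(-1)$ is used only to express the transient in terms of $\|x(0)\|$ in Definition 2.

Put $z(k)=(x(k),\bar x(k-1))$ and define

$$
\mathcal A_p^4=\begin{bmatrix}B_pK_p\\ I\end{bmatrix},\qquad
\mathcal A_p^3=\begin{bmatrix}\mathcal A_p^4&0\end{bmatrix},\qquad
\mathcal A_p^2=\begin{bmatrix}0&\mathcal A_p^4\end{bmatrix},
$$

$$
\mathcal A_p^1=\begin{bmatrix}A_p&0\\0&0\end{bmatrix}+\pi_1\mathcal A_p^3+\pi_2\mathcal A_p^2,\qquad
H_{pq}=\begin{bmatrix}A_p&B_pK_q\\0&I\end{bmatrix}.
$$

Under a DoS attack with plant mode $p$ and held mode $q$, we have $z(k+1)=H_{pq}z(k)$.

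The following notions are those used by Zhao et al. (2024).

**Definition 1.** A time $k\ge1$ is a switching instant if $\sigma(k)\ne\sigma(k-1)$. The signal has dwell time $\tau_d>0$ if distinct switching instants are at least $\tau_d$ apart.

**Definition 2.** System (1) is practically stable in the mean square sense, with asymptotic bound $\psi$, if there are $C>0$ and $\eta\in[0,1)$ such that $\mathbb E\|z(k)\|^2\le C\eta^k\|x(0)\|^2+\psi$ for all $x(0)$ and all $k\ge0$.

**Definition 3.** For a given initial state, system (1) has security level $\ell$ if $\mathbb E\|z(k)\|^2\le\ell$ for all $k\ge0$.

## 3 Main Results

### 3.1 Stability under a dwell-time constraint

Fix $\mu>1$, $0<\rho_s<1$ and $\rho_u>0$, and write $r=1-\rho_s$. Given $P_p\succ0$ and $\epsilon>0$, let $Q_p^{ij}=(\mathcal A_p^i)^TP_p\mathcal A_p^j$ and

$$
\Pi_p=\begin{bmatrix}\Pi_p^{11}&\pi_3Q_p^{14}-\pi_2\pi_3Q_p^{24}-\pi_1\pi_3Q_p^{34}\\ *&\pi_3Q_p^{44}-\epsilon I\end{bmatrix},
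$$

where

$$
\Pi_p^{11}=Q_p^{11}+\pi_2(1-\pi_2)Q_p^{22}+\pi_1(1-\pi_1)Q_p^{33}-\pi_1\pi_2(Q_p^{23}+Q_p^{32})-rP_p. \tag{3}
$$

Let $\Psi_p$ be the same matrix with $\bar\beta$ replaced by $0$ throughout, including in $\mathcal A_p^1$. Finally, set

$$
V_p(z)=z^TP_pz,\qquad V_0=V_{\sigma(0)}(z(0)),\qquad
\lambda=\min_{p}\lambda_{\min}(P_p),\qquad d=\frac{\epsilon\bar\gamma^2}{\rho_s}.
$$

**Theorem 1.** *Consider the model of Section 2. Assume that $c=\bar\beta(1+\rho_u)/r<1$ and that there exist $P_p\succ0$ and $\epsilon>0$ such that, for all $p\in\mathcal M$ and all $q\ne p$,*

$$
\Pi_p\preceq0,\qquad H_{pq}^TP_pH_{pq}\preceq(1+\rho_u)P_p,\qquad \Psi_p\preceq0,\qquad P_p\preceq\mu P_q. \tag{4}
$$

*Let $\sigma$ have dwell time $\tau_d$, and put*

$$
h=\frac{1-\bar\beta}{1-c},\qquad J=\mu h,\qquad \theta=Jr^{\tau_d}.
$$

*If $\theta<1$, then for all $k\ge0$,*

$$
\lambda\,\mathbb E\|z(k)\|^2\le J\theta^{k/\tau_d}(V_0-d)_++\kappa d,\qquad \kappa=1+\frac{J-1}{1-\theta}. \tag{5}
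$$

*In particular, system (1) is practically stable in the mean square sense, with security level and asymptotic bound*

$$
\ell=\frac{\kappa\max\{V_0,d\}}{\lambda},\qquad \psi=\frac{\kappa d}{\lambda}. \tag{6}
$$

**Proof.** The proof is given in Appendix A. ∎

**Remark 2.** The proof assigns the value $V_p$ to a state when the held mode is correct, and $hV_p$ when it is wrong. In the latter case, DoS continues with probability $\bar\beta$, and otherwise the modes synchronize and the weight is removed. The expected weighted value contracts at the synchronous rate $r$ when

$$
\bar\beta h(1+\rho_u)+(1-\bar\beta)r=rh. \tag{7}
$$

This linear equation defines $h$. The same number is the limit of a geometric sum in the original proof. Using it as a weight makes it unnecessary to track the length of an attack, even one that spans several switches.

### 3.2 Relation to the original criterion

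With $\tilde\alpha=\bar\alpha(1-\bar\alpha)$ and $\tilde\beta=\bar\beta(1-\bar\beta)$, the coefficients in $\Pi_p$ are

$$
\pi_1(1-\pi_1)=\tilde\alpha(1-\bar\beta)^2+\tilde\beta(1-\bar\alpha)^2+\tilde\alpha\tilde\beta,\qquad \pi_2(1-\pi_2)=\tilde\beta,
$$

$$
\pi_1\pi_2=\tilde\beta(1-\bar\alpha),\qquad \pi_2\pi_3=\bar\alpha\tilde\beta,\qquad \pi_1\pi_3=\tilde\alpha(1-\bar\beta)^2.
$$

Thus (4) agrees, as a set of inequalities between quadratic forms, with conditions (11)–(14) of Zhao et al., except that they print the $\pi_1\pi_2$ term of (3) with a plus sign. Their Corollaries 1 and 2 have the minus sign. They also assume that $A_p+B_pK_p$ is Schur stable, which our proof does not use.

Their dwell-time condition is

$$
\tau_d\ge\tau_d^*=-\frac{\ln\bar\mu}{\ln r},\qquad \bar\mu=\mu\frac{2-\bar\beta-c}{1-c}=\mu(1+h), \tag{8}
$$

and their claimed bounds are

$$
\ell_0=\frac{\bar\mu\max\{V_0,d\}}{\lambda},\qquad \psi_0=\frac{\bar\mu d}{\lambda}. \tag{9}
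$$

Since $J<\bar\mu$, the threshold $-\ln J/\ln r$ in Theorem 1 is strictly smaller than $\tau_d^*$.

**Corollary 1.** *Assume $c<1$, (4) and (8). Then:*

*(a) System (1) is practically stable in the mean square sense, and (6) holds with $\kappa\le h(\bar\mu-1)$. In particular, $\ell\le h\ell_0$ and $\psi\le h\psi_0$.*

*(b) The bounds (9) themselves are valid if*

$$
h(\bar\mu-1)\,r^{\tau_d}\le1. \tag{10}
$$

*Condition (10) follows from (8) whenever $\mu(h^2-1)\le h$.*

**Proof.** Condition (8) says that $r^{\tau_d}\le1/\bar\mu$. Hence $\theta\le h/(1+h)<1$ and $\kappa\le1+(J-1)(1+h)=h(\bar\mu-1)$, which proves (a).

The inequality $\kappa\le\bar\mu$ is equivalent to $(\bar\mu-1)\theta\le\bar\mu-J=\mu$, which is (10). Under (8), it suffices that $h(\bar\mu-1)\le\bar\mu$, that is, $\mu(h^2-1)\le h$. ∎

**Remark 3.** The original derivation of (9) iterates a bound whose multiplier between switching instants $k_{s-1}$ and $k_s$ is $r^{k_s-k_{s-1}-\tau_d}$. The accumulated deception terms are then discounted as if the multiplier were $r^{k_s-k_{s-1}}$. This omits their amplification at later switches, which is what the factor $1/(1-\theta)$ in (5) records. We do not claim that $\kappa$ is optimal.

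## 4 Examples

### 4.1 Example 1

The aero-engine example of Zhao et al. uses $\rho_s=0.1$, $\rho_u=0.4$, $\bar\beta=0.13$ and $\mu=1.1$. These values give $h\approx1.091$, $J\approx1.200$, $\bar\mu\approx2.300$ and $\tau_d^*\approx7.90$. For any system satisfying (4) and (8) with these scalars, Corollary 1 confirms (9) and lowers the factor $2.300$ to $1.42$. Since $Jr^2<1$, dwell time $2$ already ensures practical stability.

### 4.2 Example 2

This example shows that the sign in (3) must be corrected. Take one scalar mode with

$$
A=B=1,\quad K=-\tfrac32,\quad \bar\alpha=0,\quad \bar\beta=\tfrac16,\quad \rho_s=\tfrac1{20},\quad \rho_u=\tfrac92,\quad
P=\begin{bmatrix}4&1\\1&3\end{bmatrix}.
$$

Then $A+BK=-1/2$ and $c=55/57$. Since $\bar\alpha=0$, both $\Pi$ and $\Psi$ are block diagonal with last block $-\epsilon$. With the plus sign in (3), the matrices $-\Pi^{11}$, $(1+\rho_u)P-H^TPH$ and $-\Psi^{11}$ are, respectively,

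$$
\frac1{60}\begin{bmatrix}38&-43\\-43&81\end{bmatrix},\qquad
\frac12\begin{bmatrix}36&21\\21&15\end{bmatrix},\qquad
\frac1{20}\begin{bmatrix}16&19\\19&57\end{bmatrix}.
$$

All three are positive definite, so the printed hypotheses hold.

Write $z=(x,y)$. The vector of moments $m=(\mathbb Ex^2,-\mathbb Exy,\mathbb Ey^2)$ satisfies

$$
m(k+1)=Tm(k),\qquad T=\frac1{24}\begin{bmatrix}9&12&9\\10&4&6\\20&0&4\end{bmatrix}.
$$

The entries of $T$ are nonnegative, and $Tv\ge1.06\,v$ entrywise for $v=(10,7,9)$. If $z(0)=(1,0)$, all entries of $m(1)$ are positive. Hence $\mathbb E\|z(k)\|^2$ grows exponentially.

### 4.3 Example 3

Correcting the sign does not make (9) valid in general.

**Proposition 1.** *There is a two-mode system with Schur stable matrices $A_p+B_pK_p$ that satisfies $c<1$, (8), and (4) with either sign in (3), such that for $z(0)=0$ and a deterministic signal $x_a$ with $\bar\gamma=1$,*

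$$
\limsup_{k\to\infty}\mathbb E\|z(k)\|^2>\psi_0=\ell_0.
$$

The system is a weighted shift register, in which injected data are amplified in several successive switching intervals. Choose

$$
\mu=30,\qquad \bar\alpha=10^{-3},\qquad \bar\beta=10^{-10},\qquad \rho_s=0.999\,\bar\alpha,\qquad 1+\rho_u=\frac{r}{4\bar\beta},
$$

$$
\delta=10^{-7},\qquad M=10^4,\qquad g=\sqrt{0.245/\bar\beta},\qquad \epsilon=\bar\alpha(\mu+\delta),\qquad \tau=\tau_d=4260.
$$

Let $\sigma(k)=1$ if $\lfloor k/\tau\rfloor$ is even, and $\sigma(k)=2$ otherwise. Put $n=6\tau+1$ and $\mathcal T=\{\tau,2\tau,\dots,6\tau\}$. The state space is $\mathbb R^{n+1}$, with standard basis $e_0,\dots,e_n$.

Define weights $s_{p,j}$ as follows:

- $s_{p,n}=\delta$;
- $s_{p,j-1}=s_{p,j}=1$ if $j\in\mathcal T$ and $p=\sigma(j-1)$;
- all remaining weights equal $\mu$.

Define linear maps by

$$
L_{pp}e_j=\sqrt{s_{p,j}/s_{p,j+1}}\;e_{j+1}\quad(j<n),\qquad L_{pp}e_n=0,
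$$

$$
L_{pq}y=gL_{pp}\sum_{j\in\mathcal T}y_{j-1}e_j\quad(q\ne p).
$$

Take $A_p=0$, $B_p=[L_{p1}\ \ L_{p2}]$, $K_1=[I\ \ 0]^T$ and $K_2=[0\ \ I]^T$, so that $B_pK_q=L_{pq}$. Let $P_p$ be the matrix of the form

$$
V_p(x,y)=\sum_{j=0}^ns_{p,j}x_j^2+M\sum_{j\in\mathcal T}(x_j-y_{j-1})^2+\delta\|y\|^2. \tag{11}
$$

Finally, let $x_a(k)=e_j$ if $k\equiv j\pmod{8\tau}$ with $0\le j<n$, and $x_a(k)=0$ otherwise. Appendix B verifies Proposition 1 for these data.

## 5 Conclusion

A constant weight on mismatched modes reduces the analysis of independent Bernoulli DoS and deception attacks to one scalar recursion. With the corrected sign, the conditions of Zhao et al. imply mean-square practical stability on their entire dwell-time range. Their security level and asymptotic bound are valid under (10), but fail in general, and (6) replaces them. We have not determined the best constant implied by (4).

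## Appendix A. Proof of Theorem 1

Since $c\ge\bar\beta$, we have $h\ge1$. For a plant mode $p$ and a held mode $q$, define

$$
W_p(z,q)=\begin{cases}V_p(z),&q=p,\\ hV_p(z),&q\ne p.\end{cases}
$$

By the last inequality in (4), for all modes $p,p'$,

$$
W_{p'}(z,q)\le hV_{p'}(z)\le\mu hV_p(z)\le JW_p(z,q). \tag{A.1}
$$

**One step.** We claim that, with $p=\sigma(k)$,

$$
\mathbb E\{W_p(z(k+1),\bar\sigma(k))\mid\mathcal F_k\}\le rW_p(z(k),\bar\sigma(k-1))+\epsilon\bar\gamma^2. \tag{A.2}
$$

Write $z=z(k)$, $a=x_a(k)$ and $\xi=(z,a)$.

*Case 1: $\bar\sigma(k-1)=p$.* Then $\bar\sigma(k)=p$, and

$$
z(k+1)=(A_px(k),0)+\iota_1\mathcal A_p^3z+\iota_2\mathcal A_p^2z+\iota_3\mathcal A_p^4a,
$$

where $\iota_1,\iota_2,\iota_3$ indicate the three cases of Section 2. The conditional mean of this vector is $\mathcal A_p^1z+\pi_3\mathcal A_p^4a$. The indicators have variances $\pi_i(1-\pi_i)$ and covariances $-\pi_i\pi_j$ for $i\ne j$. Adding the mean and covariance contributions to the second moment gives

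$$
\mathbb E\{V_p(z(k+1))\mid\mathcal F_k\}=\xi^T\Pi_p\xi+rV_p(z)+\epsilon\|a\|^2\le rV_p(z)+\epsilon\bar\gamma^2.
$$

*Case 2: $\bar\sigma(k-1)=q\ne p$.* If $\beta(k)=1$, the weight remains $h$, and $V_p(H_{pq}z)\le(1+\rho_u)V_p(z)$. Conditionally on $\beta(k)=0$, the weight becomes $1$, and the calculation of Case 1 applies with $\bar\beta=0$, that is, with $\Psi_p$ in place of $\Pi_p$. By (7), the left side of (A.2) is therefore at most

$$
\bar\beta h(1+\rho_u)V_p(z)+(1-\bar\beta)\big(rV_p(z)+\epsilon\bar\gamma^2\big)\le rhV_p(z)+\epsilon\bar\gamma^2.
$$

This proves (A.2).

**Iteration.** Let $w(k)=\mathbb E\,W_{\sigma(k)}(z(k),\bar\sigma(k-1))-d$, so that $w(0)=V_0-d$. Since $\epsilon\bar\gamma^2=(1-r)d$, inequalities (A.1) and (A.2) give

$$
w(k+1)\le\begin{cases}r\,w(k),&\sigma(k+1)=\sigma(k),\\ Jr\,w(k)+(J-1)d,&\sigma(k+1)\ne\sigma(k).\end{cases}
$$

Let $k_1<\dots<k_N$ be the switching instants in $[1,k]$. The dwell time gives $N\le1+k/\tau_d$ and $k-k_s\ge(N-s)\tau_d$. Hence

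$$
w(k)\le J^Nr^kw(0)+(J-1)d\sum_{s=1}^NJ^{N-s}r^{k-k_s}
\le J\theta^{k/\tau_d}(V_0-d)_++\frac{(J-1)d}{1-\theta}.
$$

Since $\lambda\,\mathbb E\|z(k)\|^2\le w(k)+d$, this proves (5).

Definition 2 holds with $\eta=\theta^{1/\tau_d}$, because $V_0\le2\lambda_{\max}(P_{\sigma(0)})\|x(0)\|^2$. Finally, $J\le\kappa$, so the right side of (5) is at most $\kappa\max\{V_0,d\}$. This proves (6). ∎

## Appendix B. Proof of Proposition 1

**The hypotheses.** The matrices $A_p+B_pK_p=L_{pp}$ are nilpotent. We have $c=1/4$ and $\bar\mu<70$. Condition (8) holds because $\rho_s\tau>4.25>\ln70$. From (11), $P_p\preceq\mu P_q$ and $\lambda\ge\delta$. Thus, for $z(0)=0$,

$$
\ell_0=\psi_0\le\frac{70(\mu+\delta)}{0.999\,\delta}<70.1\,\frac{\mu}{\delta}. \tag{B.1}
$$

For $j\in\mathcal T$ we have $s_{p,j-1}=s_{p,j}$, so $(L_{pp}v)_j=v_{j-1}$. Consequently,

$$
U_p(v):=V_p(L_{pp}v,v)=\sum_{j<n}s_{p,j}v_j^2+\delta\|v\|^2.
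$$

This is bounded both by $(1+\delta)\sum_{j\le n}s_{p,j}v_j^2$ and by $(\mu+\delta)\|v\|^2$.

Let $\xi=(x,y,a)$. The identity in Case 1 of Appendix A reads

$$
\xi^T\Pi_p\xi+rV_p(x,y)+\epsilon\|a\|^2=\pi_1U_p(x)+\pi_2U_p(y)+\pi_3U_p(a).
$$

For $\Psi_p$, the right side is $(1-\bar\alpha)U_p(x)+\bar\alpha U_p(a)$. Reversing the sign in (3) adds $4\pi_1\pi_2\,y^TQ_p^{44}x\le2\bar\beta(U_p(x)+U_p(y))$ to the expression for $\Pi_p$. In all three cases the right side is at most

$$
(1-\bar\alpha+2\bar\beta)U_p(x)+3\bar\beta U_p(y)+\bar\alpha U_p(a)\le rV_p(x,y)+\epsilon\|a\|^2,
$$

because $(1-\bar\alpha+2\bar\beta)(1+\delta)\le r$ and $3\bar\beta(\mu+\delta)\le r\delta$. Hence $\Psi_p\preceq0$, and $\Pi_p\preceq0$ with either sign.

For $q\ne p$,

$$
V_p(L_{pq}y,y)=\sum_{j\in\mathcal T}(g^2s_{p,j}+M)y_{j-1}^2+\delta\|y\|^2.
$$

Minimizing (11) over $x$ gives

$$
V_p(x,y)\ge\sum_{j\in\mathcal T}\frac{s_{p,j}}{1+s_{p,j}/M}\,y_{j-1}^2+\delta\|y\|^2.
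$$

Here $1\le s_{p,j}\le\mu$, and

$$
(g^2+M)(1+\mu/M)<0.246/\bar\beta<1+\rho_u.
$$

This proves the remaining inequality in (4). That inequality also holds for $q=p$, since $\mu+\delta\le(1+\rho_u)\delta$.

**The lower bound.** Both $\sigma$ and $x_a$ have period $8\tau$. Fix any period and count time from its beginning. Let $D$ be the event that $\beta(k)=0$ for all $k\in\{0,\dots,n-1\}\setminus\mathcal T$. Then $\operatorname{Prob}(D)\ge1-n\bar\beta>0.999$, and conditioning on $D$ does not change the joint law of the other attack variables.

Put $X(k)=\mathbb E\{x_k(k)^2\mid D\}$, where $x_k(k)$ is coordinate $k$ of $x(k)$. For $0\le k<n$, let $t_k=s_{\sigma(k),k}/s_{\sigma(k),k+1}$. Then $t_k=\mu$ if $k+2\in\mathcal T$, $t_{n-1}=\mu/\delta$, and $t_k=1$ otherwise.

Without an attack, $x_{k+1}(k+1)^2=t_kx_k(k)^2$. Under deception, it equals $t_k$. On $D$, a DoS attack can occur only at $k\in\mathcal T$. In that case the preceding transmission arrived, so the held mode is $\sigma(k-1)\neq\sigma(k)$ and $\bar x_{k-1}(k-1)=x_k(k)$. It follows that $x_{k+1}(k+1)^2=g^2t_kx_k(k)^2$. Since $\pi_1+\bar\beta g^2>1.24$, we obtain

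$$
X(k+1)\ge\begin{cases}t_k\big((1-\bar\alpha)X(k)+\bar\alpha\big),&k\notin\mathcal T,\\ 1.24\,t_kX(k),&k\in\mathcal T.\end{cases} \tag{B.2}
$$

Let $Y_0=0$, $Y_i=X(i\tau)$ for $1\le i\le6$, and $\omega=(1-\bar\alpha)^{\tau-2}\in(0.014,0.015)$. For $0\le i\le5$ we have $X(i\tau+1)\ge1.24\,Y_i$. Applying (B.2) for the next $\tau-2$ steps, and then once more, gives

$$
Y_{i+1}\ge(1-\bar\alpha)\mu\,(1.24\,\omega Y_i+1-\omega)\ge\tfrac12Y_i+29.5.
$$

Thus $Y_6\ge59(1-2^{-6})>58$. A final application of (B.2) yields

$$
\mathbb E\|z(n)\|^2\ge\operatorname{Prob}(D)\,X(n)\ge0.999\cdot1.24\cdot58\,\frac\mu\delta>71\,\frac\mu\delta.
$$

This holds in every period. Comparison with (B.1) proves the proposition. ∎
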